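# Switched optimisation dynamics that reach second-order points with a bounded number of switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theorem of Ferguson, Ahmed, Machado, Cucuzzella and Scherpen for switched, primal-only optimisation dynamics. We keep their subsystems, change the switching law, and replace their positivity assumption by a constant rank condition and a growth bound. For analytic or definable data, every solution converges to one Karush–Kuhn–Tucker (KKT) point, and the number of switches is bounded uniformly in terms of the number of critical values on the faces of the feasible set. With random initialisation and random dwell times, the limit almost surely satisfies the weak second-order necessary condition. Neither strict complementarity nor isolation of KKT points is assumed. We also obtain convergence rates. A strictly convex quadratic program shows that the original law can converge to a non-KKT point.

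## I. Introduction

Continuous-time optimisation is useful when a solver must be connected to a physical system. The inequality constraints then often have to hold throughout the transient. Active set methods meet this requirement by holding some inequalities at zero, descending on the resulting face, and occasionally releasing a constraint [2].

Ferguson et al. [1] realised this procedure as a switched system whose state is the decision variable. Their Theorem 13 asserts convergence to a KKT point from every initial state that satisfies the inequalities. It requires the constraints to be written in terms of the cost gradient, and an associated matrix to be uniformly positive. They list the relaxation of this assumption and the derivation of rates as open problems. Whether the limit is a saddle is left to a separate test.

Related flows also have first-order guarantees. The safe gradient flow [3] solves a quadratic program at each state. Under the Mangasarian–Fromovitz condition, it converges to a KKT point for analytic data, a bounded feasible set and a large gain. Feedback linearisation gives an $O(t^{-1/2})$ bound on the best KKT residual [4]. The flow of [5] approaches the KKT set under a global curvature condition, and its local exponential rate is proved under strict complementarity.

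Active set methods face two further difficulties. The first is zigzagging between faces. Classical remedies compare progress on the current face with the benefit of leaving it [6], [8], [9], or with progress since the last release [7]. Powers of a residual serve as thresholds in [11]. The identification theorem of [10] assumes nondegeneracy. The method of [9] eventually stops releasing constraints under nondegeneracy, or under linear independence and a strong second-order condition. Degenerate convex problems are treated in [12].

The second difficulty is that sliding along a face merges trajectories. The usual proof of saddle avoidance [13] needs local invertibility, and projection methods can indeed be attracted to saddles [14]. Known remedies avoid the merging. One can damp a proximal step, under a strict complementarity type hypothesis [15]. Under linear independence, one can also introduce squared slack variables [16], [17], at the price of never reaching a face in finite time.

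In this paper, we resolve both difficulties through the switching law alone. The dynamics use first derivatives only, and no noise enters the vector fields.

*Notation:* Norms are Euclidean and $J^\dagger$ is the pseudoinverse. Positive constants $c,C$ may change between occurrences. Time derivatives at switching instants are right derivatives.

## II. Background and Problem Statement

We consider

$$\min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad g_{eq}(z)=0,\qquad g_i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,p\},\tag{1}$$

where $g_{eq}$ takes values in $\mathbb R^m$ and all functions are $C^2$. Let $\mathcal G_{ineq}$ be the set on which the inequalities hold, let $\Gamma\neq\emptyset$ be the feasible set, and put $\mathcal I(z)=\{i: g_i(z)=0\}$.

### A. First-order optimality conditions

The Lagrangian is $\mathcal L=f+\lambda^\top g_{eq}+\sum_i\nu_i g_i$. A point $z^\star\in\Gamma$ is a KKT point if some multipliers satisfy

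$$\nabla_z\mathcal L(z^\star,\lambda,\nu)=0,\qquad \nu\ge0,\qquad \nu_i=0\ \text{ for } i\notin\mathcal I(z^\star).\tag{2}$$

### B. Second-order conditions

At a KKT point, let $H=\nabla_z^2\mathcal L(z^\star,\lambda,\nu)$. The critical cone is

$$\mathcal T=\Big\{d:\ \tfrac{\partial g_{eq}}{\partial z}d=0,\ \ \nabla f^\top d=0,\ \ \nabla g_i^\top d\le0\ \ (i\in\mathcal I(z^\star))\Big\}.$$

Positivity of $d^\top Hd$ on $\mathcal T\setminus\{0\}$ is sufficient for strict local optimality [2]. The weak second-order necessary condition is

$$d^\top Hd\ge0\quad\text{whenever}\quad \tfrac{\partial g_{eq}}{\partial z}d=0\ \text{ and }\ \nabla g_i^\top d=0\ \ (i\in\mathcal I(z^\star)).\tag{3}$$

We call a KKT point that violates (3) a *strict saddle*.

### C. Switched systems

A switched system has the form $\dot z=h_{\sigma(t)}(z)$, with $\sigma$ piecewise constant and right-continuous. Its solutions are continuous and piecewise $C^1$. It has average dwell time $\tau_D$ and chatter bound $N_0$ if every interval $(\tau,t)$ contains at most $N_0+(t-\tau)/\tau_D$ switches [19].

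### D. Problem statement, approach, and contributions

We seek a switched system that keeps $\mathcal G_{ineq}$ invariant, switches a bounded number of times, and converges to a point satisfying (2) and (3). Our contributions are as follows.

- **Second-order convergence.** Releases occur at random times and add one dimension each. This keeps the distribution of the state absolutely continuous on every face, although trajectories merge, and leads to almost sure avoidance of strict saddles.
- **A uniform bound on switching.** Suppose $f$ has $N_c$ critical values on the faces of $\Gamma$. For a small tuning parameter, at most $N_c-1$ releases occur. This is the bound for an ideal active set method that solves each face problem exactly, and it is attained.
- **Weaker hypotheses and rates.** The gradient form of the constraints, the positivity assumption and the radial unboundedness of $\nabla f$ in [1] are removed. The rates do not need strict complementarity.

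## III. Optimisation Dynamics

### A. Constraint and switching notation

For $A\subseteq\mathcal P$, let $g_A=(g_{eq},(g_i)_{i\in A})$. Let $J_A$ be its Jacobian and $P_A$ the orthogonal projector onto $\ker J_A$. Define

$$r_A(z)=\|P_A(z)\nabla f(z)\|,\qquad s(z)=\|g_{eq}(z)\|.$$

Fix a bound $\rho\ge0$ on the initial equality residual, and put

$$D=\{z\in\mathcal G_{ineq}:s(z)\le\rho\},\quad D_A=\{z\in D:A\subseteq\mathcal I(z)\},\quad F_A=\{z\in D:A=\mathcal I(z)\}.$$

The sets $F_A$ are the *faces*. Only index sets with $D_A\ne\emptyset$ are used. A point $z\in\Gamma$ is *face-critical* if $r_{\mathcal I(z)}(z)=0$.

### B. Technical assumptions

**Assumption 1.** Each $D_A$ has an open neighbourhood $U_A$ on which $\operatorname{rank}J_A$ is locally constant. If $\rho>0$, then also $\operatorname{range}J_A\supseteq\mathbb R^m\times\{0\}$ on $U_A$.

For $\rho=0$ this is the relaxed constant rank condition [20], which holds for every polyhedron. For any $\rho$, it follows from linear independence of the equality and active inequality gradients on $D$.

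**Assumption 2.** For each $\bar z\in\Gamma$ and $A\subseteq\mathcal I(\bar z)$, there is a nondecreasing function $\psi$, continuous and positive on $(0,\infty)$, with $\psi(0)=0$ and $\int_0^1du/\psi(u)<\infty$, such that

$$\psi(|f(y)-f(\bar z)|)\le r_A(y)\quad\text{for all $y$ near $\bar z$ with } g_A(y)=0.\tag{4}$$

Since $u/\psi(u)\le\int_0^u dv/\psi(v)$, such a function satisfies $u\le\psi(u)$ for small $u$.

**Remark 3.** Under Assumption 1, Assumption 2 holds if the restrictions of the data to closed balls are definable in one o-minimal structure. This includes analytic data and semialgebraic data.

To see this, recall the Kurdyka–Łojasiewicz theorem [21], [22, Sec. 4]. For a definable $C^1$ function $F$ and a point $\bar x$, it gives a continuous concave $\varphi$ on some $[0,a)$, of class $C^1$ with $\varphi'>0$ on $(0,a)$, such that $\varphi(0)=0$ and

$$\varphi'(F(x)-F(\bar x))\,\|\nabla F(x)\|\ge1\quad\text{for $x$ near $\bar x$ with }F(x)>F(\bar x).$$

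The set $\{g_A=0\}$ is locally a definable $C^2$ graph. Apply the theorem to $\pm f$ in the graph coordinates, and take $\psi=c/(\varphi_+'+\varphi_-')$ near zero. For analytic or semialgebraic data, one can take $\psi(u)=cu^\theta$ with $\theta\in[1/2,1)$.

### C. Subsystem dynamics

On each $U_A$, choose $C^1$ matrix functions $Q_A$ and $R_A$ with the following properties.

- $Q_A$ is symmetric and positive semidefinite, with range $\ker J_A$.
- $J_AR_A=[I_m\ \ 0]^\top$ if $\rho>0$, and $R_A=0$ if $\rho=0$.

The *standard choice* is $Q_A=P_A$, with $R_A=J_A^\dagger[I_m\ \ 0]^\top$ when $\rho>0$. For gains $\kappa_1,\kappa_2>0$, the subsystems are

$$\dot z=h_A(z)=-\kappa_1R_A(z)g_{eq}(z)-\kappa_2Q_A(z)\nabla f(z).\tag{5}$$

The next assumption is used only to bound the solutions.

**Assumption 4.** The sublevel sets of $f$ in $D$ are bounded. With $\tilde f=1+f-\min_Df$, there is $\gamma\ge0$ such that $-\nabla f^\top R_Ag_{eq}\le\gamma\tilde f s$ on each $D_A$.

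The inequality is automatic if $\rho=0$ or $D$ is compact.

**Remark 5.** Given the smoothness above, the setting of [1] is a special case. There, $g_A=X_A\nabla f+d_A$ with $d_A$ constant, and Assumption 7 of [1] implies that $Y_A=J_AX_A^\top$ has a bounded inverse on $\mathcal G_{ineq}$. Thus $J_A$ has full row rank, and Assumption 1 holds for every $\rho>0$.

Take $R_A$ to be the first $m$ columns of $X_A^\top Y_A^{-1}$. Take $Q_A=G_A^{\perp\top}G_A^\perp$, where $G_A^\perp$ is the annihilator used in [1]. Then (5) agrees on $D_A$ with their subsystem. Assumption 4 follows from their radial unboundedness of $f$ and from

$$-\nabla f^\top R_Ag_{eq}=-(g_A-d_A)^\top Y_A^{-1}g_A\le\|d_A\|\,\|Y_A^{-1}\|\,s\quad\text{on }D_A,$$

where we used that $Y_A$ has positive definite symmetric part.

The subsystem $A$ evolves on

$$M_A=\{z\in U_A:\ g_i(z)=0\ (i\in A),\ \text{ and }g_{eq}(z)=0\text{ if }\rho=0\}.$$

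**Lemma 6.** Under Assumption 1, the following hold.

1. $M_A$ is a $C^2$ manifold with tangent space $\ker J_A+\operatorname{range}R_A$. Its local dimension plus $\operatorname{rank}J_A$ equals $n+m$ if $\rho>0$, and $n$ if $\rho=0$. The local $C^1$ flow $\Phi_A^t$ of $h_A$ preserves $M_A$.
2. If $\bar z\in D_{A\cup\{i\}}$ and $P_A\nabla g_i=0$ at $\bar z$, then $g_i=0$ on $M_A$ near $\bar z$.
3. If $\bar z\in\Gamma\cap D_A$, then each $z\in D_A$ near $\bar z$ has a point $y$ with $g_A(y)=0$ and $\|y-z\|\le Cs(z)$.
4. At a KKT point, $d^\top Hd$ is independent of the multipliers for $d\in\mathcal T$.

*Proof.* If $\rho>0$, the Jacobian of $(g_i)_{i\in A}$ has rank $\operatorname{rank}J_A-m$. Claim 1 therefore follows from the constant rank theorem and the properties of $Q_A,R_A$. Claim 3 follows in coordinates in which $g_A$ is a linear projection.

In Claim 2, $J_A$ and $J_{A\cup\{i\}}$ have equal rank at $\bar z$, hence equal kernels nearby. The columns of $R_A-R_{A\cup\{i\}}$ lie in this kernel, and $\nabla g_i^\top R_{A\cup\{i\}}=0$. So $\nabla g_i$ annihilates the tangent spaces of $M_A$ near $\bar z$, and $g_i$ is locally constant on $M_A$.

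For Claim 4, let $E=\{i\in\mathcal I(z^\star):\nabla g_i^\top d=0\}$. Since $\nabla f^\top d=0$, every multiplier $\nu$ vanishes outside $E$. Take a $C^2$ curve $\chi$ in the manifold $\{g_E=0\}$ with $\chi(0)=z^\star$ and $\chi'(0)=d$. Then $\mathcal L=f$ along $\chi$, so $d^\top Hd=(f\circ\chi)''(0)$. ∎

### D. Switching law

**Definition 7.** An *exit* at $z\in F_A$ is a set $B\subset A$ such that

$$\operatorname{rank}J_B(z)=\operatorname{rank}J_A(z)-1,\qquad \nabla g_i(z)^\top h_B(z)<0\quad\text{for all }i\in A\setminus B.$$

Its *speed* is $\|h_B(z)\|>0$.

Under linear independence, $B=A\setminus\{i\}$ and this is the removal test of [1]. At degenerate points, the candidates correspond to the edges of a polyhedral cone and may be numerous.

Fix $\delta T>0$, a parameter $\eta\in(0,\infty]$, and inspection times $0=t_0<t_1<\cdots$ whose gaps lie in $[\delta T,2\delta T]$.

> **Algorithm 1 (Switching law).** Initialise $\sigma=\mathcal I(z(0))$ and $\bar\pi=\infty$.
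>
> *Addition.* Whenever a constraint outside $\sigma$ reaches zero from below, set $\sigma=\mathcal I(z)$.
>
> *Removal.* At each $t_k$ with $k\ge1$, after any addition, select an exit $B$ of greatest speed if an exit exists. Break ties in a fixed order. If
> $$\|h_\sigma(z)\|\le\eta\,\min\{\|h_B(z)\|,\bar\pi\}^3,\tag{6}$$
> set $\sigma=B$ and $\bar\pi=\|h_B(z)\|$.

For $\eta=\infty$, test (6) always passes. The scalar $\bar\pi$ stores the speed of the previous exit. It is this memory that gives a uniform bound on the number of switches.

**Definition 8.** A Borel set $E\subseteq D$ is *negligible* if $E\cap F_A$ has zero volume in $M_A$ for every $A$. Volume in dimension zero means counting measure. A random point of $D$ is *diffuse* if it lies in each negligible set with probability zero.

A point drawn from a density on any one face is diffuse. So is a fixed zero-dimensional face, such as a vertex of a polyhedron when $\rho=0$.

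## IV. Stability Analysis

We state the main result first and prove it in stages. Fix a level $\tilde f_0$, and consider initial states in $D$ with $\tilde f(z(0))\le\tilde f_0$. Define the compact sets

$$K=\{z\in D:\tilde f(z)\le e^{\gamma\rho}\tilde f_0\},\qquad K_A=K\cap D_A.$$

Let $\mathcal V$ be the set of values of $f$ at the face-critical points in $K$, and let $N_c=|\mathcal V|$.

**Theorem 9.** Let Assumptions 1 and 4 hold, and consider (5) with Algorithm 1.

1. For given inspection times, the solution is unique, is defined for all $t\ge0$ and stays in $K$. It satisfies $g_{eq}(z(t))=e^{-\kappa_1t}g_{eq}(z(0))$, and it has average dwell time $\delta T/2$ with chatter bound $p+2$. If $\eta=\infty$, all its limit points are KKT points.

If Assumption 2 also holds, then the following are true.

2. The solution has finite length and converges to a KKT point $z^\star$.
3. $N_c$ is finite. If $\eta<\infty$, the number of removals is at most
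$$N_c-1+C\eta^2,$$
where $C$ does not depend on $\eta$, the inspection times or $z(0)$. In particular, it is at most $N_c-1$ for small $\eta$. The number of additions exceeds the number of removals by at most $p$.
4. Let $\eta<\infty$ and let $z(0)$ be diffuse. Suppose that the gaps $t_{k+1}-t_k$ have densities, and that they and $z(0)$ are mutually independent. Then $z^\star$ almost surely satisfies (3), for every choice of multipliers. In particular, if every KKT point is a local minimiser or a strict saddle, then $z^\star$ is almost surely a local minimiser.
5. Suppose (4) holds at $z^\star$ with $\psi(u)=cu^\theta$ for all $A\subseteq\mathcal I(z^\star)$. Then $\|z(t)-z^\star\|$ decays exponentially if $\theta=1/2$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ if $1/2<\theta<1$.
6. Suppose $\eta<\infty$, $Q_A=P_A$, and $d^\top Hd\ge\mu_0\|d\|^2$ on $\mathcal T$ with $\mu_0>0$. Then $\|z(t)-z^\star\|=O(e^{-at})$ for every $a<\min\{\kappa_1,\kappa_2\mu_0\}$.

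Assumptions 1 and 4 are in force for the rest of this section. Up to and including Proposition 13, constants depend only on the data, the subsystems, $\delta T$ and $K$.

### A. Positive invariance, existence, and boundedness

**Proposition 10.** The assertions of Theorem 9.1 other than the last one hold. On any time interval, additions outnumber removals by at most $p$.

*Proof.* Between switches, the constraints in $\sigma$ stay at zero, the others are negative, and $\dot g_{eq}=-\kappa_1g_{eq}$. Thus $z\in D_\sigma$. Assumption 4 gives

$$\tfrac{d}{dt}\log\tilde f\le\kappa_1\gamma\rho e^{-\kappa_1t}.$$

Hence $z$ stays in the compact subset $K_\sigma$ of $U_\sigma$, and the flow continues uniquely until the next switch. Removed constraints become negative immediately. So $\sigma(t)=\mathcal I(z(t))$ except at removal instants.

The integer $\operatorname{rank}J_\sigma(z)-\operatorname{rank}J_\emptyset(z)$ lies in $[0,p]$ and is constant between switches. A removal lowers it by one. An added constraint was negative on $M_\sigma$ just before the addition, so Lemma 6.2 shows that an addition raises it by at least one. This proves the last assertion.

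An interval $(\tau,t)$ contains at most $1+(t-\tau)/\delta T$ removals. The dwell-time bound follows. In particular, switches do not accumulate, and the solution exists for all time. ∎

### B. Dissipation between inspections

By compactness, $Q_A\succeq cP_A$ on $K_A$. Moreover, $\frac{\partial g_{eq}}{\partial z}h_A=-\kappa_1g_{eq}$ there. Therefore

$$c(r_A+s)\le\|h_A\|\le C(r_A+s)\quad\text{on }K_A.\tag{7}$$

Let $V=f+\Lambda s$, where $\Lambda=1+\max_A\max_{K_A}\|R_A^\top\nabla f\|$. Along solutions,

$$\dot V\le-c(r_\sigma^2+s),\qquad\text{and hence}\qquad \dot V\le-c\|\dot z\|^2.\tag{8}$$

Write $V_\infty=\lim_{t\to\infty}V(z(t))$ and

$$z_k=z(t_k),\qquad V_k=V(z_k),\qquad w_k=\|h_{\mathcal I(z_k)}(z_k)\|,\qquad \ell_k=\int_{t_k}^{t_{k+1}}\|\dot z\|\,dt.$$

The Cauchy–Schwarz inequality gives

$$\ell_k^2\le C(V_k-V_{k+1}),\qquad\sum_k\ell_k^2\le C.\tag{9}$$

After a removal, the solution may meet other constraints almost at once. The next lemma shows that it still travels a distance comparable to the exit speed, provided that this speed dominates $w_k$.

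**Lemma 11.** For $k\ge1$ we have $w_k\le C\ell_{k-1}$. If an exit of speed $\pi_k$ is taken at $t_k$, then $\pi_k\le C(w_k+\ell_k)$.

*Proof.* For $t\in(t_{k-1},t_k)$ we have $\sigma(t)\subseteq\mathcal I(z_k)$, so $r_{\mathcal I(z_k)}(z_k)\le r_{\sigma(t)}(z_k)$. Each $h_A$ is Lipschitz on $K_A$. By (7),

$$w_k\le C\|h_{\sigma(t)}(z_k)\|\le C(\|\dot z(t)\|+\ell_{k-1}).$$

Averaging over the interval proves the first claim.

For the second, we first note that there are $\varepsilon_0,c_0>0$ such that, for all $A$ and $i$,

$$z\in K_A,\quad-\varepsilon_0\le g_i(z)<0\quad\Longrightarrow\quad\|P_A\nabla g_i(z)\|\ge c_0.\tag{10}$$

Otherwise, points of $K_A$ with $g_i<0$ would accumulate at a point where $g_i=0$ and $P_A\nabla g_i=0$. This contradicts Lemma 6.2.

Let $A=\mathcal I(z_k)$, let $B$ be the exit, fix $i\in A\setminus B$, and put $\varepsilon=w_k+\ell_k$. On $[t_k,t_{k+1}]$ we have $|g_i(z(t))|\le C\ell_k$. If this bound exceeds $\varepsilon_0$, the claim follows because $\pi_k$ is bounded. We may thus apply (10) whenever $g_i(z(t))<0$. Letting $t\downarrow t_k$ gives $\|P_B\nabla g_i(z_k)\|\ge c_0$.

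At $z_k$, the projector $P_B-P_A$ has rank one, and $P_B\nabla g_i$ spans its range. Hence there is a scalar $\mu$ with $|\mu|\le C$ and

$$P_B(\nabla f-\mu\nabla g_i)=P_A\nabla f\quad\text{at }z_k.$$

The right side has norm at most $Cw_k$, and the left side is a Lipschitz function on $K_B$. On $[t_k,t_{k+1})$ we have $\sigma\supseteq B$, so $z\in K_B$ and $Q_\sigma=Q_\sigma P_B$. Also $s\le Cw_k$ there. It follows that

$$\|\dot z+\kappa_2\mu Q_\sigma\nabla g_i\|\le C\varepsilon,\qquad|\dot g_i+\mu q|\le C_1\varepsilon,\tag{11}$$

where $q=\kappa_2\nabla g_i^\top Q_\sigma\nabla g_i$. By (10), $q\ge c_1>0$ at $t_k$ and whenever $g_i<0$.

Since $\dot g_i(t_k)<0$, we get $\mu\ge-C_1\varepsilon/c_1$. Suppose that $\mu>2C_1\varepsilon/c_1$. Then $\dot g_i\le-c_1\mu/2$ as long as $g_i<0$, so $g_i$ cannot return to zero before $t_{k+1}$. Consequently,

$$\tfrac12c_1\mu\,\delta T\le|g_i(z_{k+1})|\le C\ell_k.$$

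In every case $|\mu|\le C\varepsilon$. Evaluating (11) at $t_k$ gives $\pi_k\le C\varepsilon$. ∎

### C. Asymptotic behaviour

By (9) and Lemma 11, $\ell_k\to0$ and $w_k\to0$. Every limit point $\bar z$ of the solution is therefore the limit of a subsequence of $(z_k)$ on which $\mathcal I(z_k)$ is a fixed set $A$.

**Proposition 12.** Such a point $\bar z$ is face-critical, and $V_\infty=f(\bar z)\in\mathcal V$. If $\eta=\infty$, or if there are finitely many removals, then $\bar z$ satisfies (2) with $\nu_i=0$ for $i\notin A$.

*Proof.* By continuity, $h_A(\bar z)=0$. So $s(\bar z)=r_A(\bar z)=0$ by (7), which proves the first statement.

Suppose the stated multipliers do not exist. By Farkas' lemma, $\nabla f(\bar z)^\top d<0$ for some $d$ in the cone

$$\Big\{d:\ \tfrac{\partial g_{eq}}{\partial z}(\bar z)d=0,\ \ \nabla g_i(\bar z)^\top d\le0\ \ (i\in A)\Big\}.$$

This cone is the sum of $\ker J_A$ and a pointed polyhedral cone orthogonal to $\ker J_A$. Since $\nabla f\perp\ker J_A$, we may take $d$ on an extreme ray of the pointed cone. For $B=\{i\in A:\nabla g_i^\top d=0\}$, we then have $\ker J_B=\ker J_A\oplus\mathbb Rd$.

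Write $h_B(\bar z)=-\kappa_2Q_B\nabla f=\alpha d+v$ with $v\in\ker J_A$. Since $P_B\nabla f\ne0$, we have $\nabla f^\top h_B<0$, and so $\alpha>0$. Hence $\nabla g_i^\top h_B(\bar z)<0$ for all $i\in A\setminus B$.

By continuity and constant rank, $B$ is an exit at all late points of the subsequence, with speed bounded away from zero. If $\eta=\infty$, an exit at least as fast is taken at each of them, contrary to Lemma 11. If there are finitely many removals, $\bar\pi$ is eventually constant and positive. Since $w_k\to0$, test (6) then forces a further removal, again a contradiction. ∎

We next charge each removal either to a critical value or to a fixed amount of dissipation.

**Proposition 13.** Under Assumption 2, $\mathcal V$ is finite. If $\eta<\infty$, there are at most $N_c-1+C\eta^2$ removals.

*Proof.* The set $Z_A=\{z\in K_A:h_A(z)=0\}$ is compact, and $f$ is locally constant on it by (4). Hence $\mathcal V=\bigcup_Af(Z_A)$ is finite. We claim that

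$$\operatorname{dist}(V(z),\mathcal V)\le C\|h_A(z)\|\quad\text{on }K_A.\tag{12}$$

For $z$ near $\bar z\in Z_A$, take $y$ from Lemma 6.3. Using (4) and $u\le\psi(u)$,

$$|V(z)-f(\bar z)|\le|f(y)-f(\bar z)|+Cs(z)\le r_A(y)+Cs(z)\le r_A(z)+Cs(z).$$

Finitely many such neighbourhoods cover $Z_A$, and $\|h_A\|$ is bounded away from zero on the rest of $K_A$. With (7), this proves (12).

Let removal $j$ occur at $t_{k_j}$, and put $b_j=\pi_{k_j}$ and $v_j=V_{k_j}$. Let $a_j$ be the element of $\mathcal V$ nearest to $v_j$, choosing the smaller one in a tie. If removal $j$ is the last, put $v_{j+1}=a_{j+1}=V_\infty$. The sequence $(a_j)$ is nonincreasing.

Test (6) at removal $j$ gives $w_{k_j}\le\eta b_j^3$. If there is a next removal, the memory $\bar\pi$ gives $w_{k_{j+1}}\le\eta b_j^3$ as well. By (12),

$$|v_j-a_j|+|v_{j+1}-a_{j+1}|\le C\eta b_j^3.$$

Lemma 11, (9) and the boundedness of $w_k$ now yield

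$$b_j^2\le C(w_{k_j}+v_j-v_{j+1})\le C_2(a_j-a_{j+1})+C_2\eta b_j^3.$$

So either $a_{j+1}<a_j$ or $b_j\ge1/(C_2\eta)$. The first alternative occurs at most $N_c-1$ times. Lemma 11 and (9) give $\sum_jb_j^2\le C$, so the second occurs at most $C\eta^2$ times. ∎

Convergence to one point follows from Łojasiewicz's length argument. We absorb the equality residual into the Lyapunov function, in the spirit of [23].

**Proposition 14.** Under Assumption 2, the solution has finite length, and the rates of Theorem 9.5 hold.

*Proof.* Put $e(t)=V(z(t))-V_\infty$. If $e$ reaches zero, the solution is constant from then on by (8). Assume therefore that $e>0$.

For each $A$, cover the compact set $\{z\in K_A\cap\Gamma:f(z)=V_\infty\}$ by finitely many neighbourhoods of its points. Choose them so that Lemma 6.3 applies and (4) holds at the resulting $y$. Let $\psi$ be the minimum of $\sqrt u$ and all the associated functions. By compactness, for large $t$ the point $z(t)$ lies in one of the neighbourhoods for $A=\sigma(t)$.

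Then $e\le|f(y)-V_\infty|+Cs$. If the first term is at least $e/2$, (4) gives $\psi(e/2)\le r_\sigma+Cs$. Otherwise, $\psi(e/2)\le\sqrt{e/2}\le C\sqrt s$. In both cases,

$$\psi(e/2)\le C(r_\sigma+\sqrt s).$$

By (7) and (8), $\|\dot z\|\le C(r_\sigma+\sqrt s)$ and $\dot e\le-c(r_\sigma+\sqrt s)^2$. For large $t$, it follows that

$$\dot e\le-c\,\psi(e/2)^2,\qquad\int_t^\infty\|\dot z\|\,d\tau\le C\int_0^{e(t)}\frac{du}{\psi(u/2)}<\infty.$$

Thus $z(t)$ converges to some $z^\star$. Repeating the argument near $z^\star$ alone, with $\psi(u)=cu^\theta$, gives $\dot e\le-ce^{2\theta}$ and $\|z-z^\star\|\le Ce^{1-\theta}$. Integration gives the rates. ∎

### D. Avoidance of strict saddles

Random switching times are known to produce densities for switched flows on a fixed manifold [18]. Here the dimension changes at each switch. An addition lowers it, and the random time spent after an exit supplies the one dimension that a removal adds.

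**Proposition 15.** If $z(0)$ and the gaps are as in Theorem 9.4, then every $z_k$ is diffuse.

*Proof.* Let $\Psi_t:D\to D$ be the semiflow obtained by allowing additions only. It consists of at most $p+1$ flows joined at first hitting times of closed sets, so it is Borel measurable in $(t,z)$.

*Step 1: if $E$ is negligible, so is $\Psi_t^{-1}(E)$ for each $t\ge0$.* We show by downward induction on $|A|$ that $F_A\cap\Psi_t^{-1}(E)$ is null in $M_A$ for all $t$.

Its points that undergo no addition in $(0,t]$ form a null set, because $\Phi_A^t$ is a diffeomorphism between open subsets of $M_A$. Every other point has a first addition at some time $\tau\in(0,t]$ and some point $y\in F_{A'}$, with $A'\supsetneq A$. It therefore equals $\Phi_A^{-\tau}(y)$, where $\Psi_{t-\tau}(y)\in E$.

By the induction hypothesis and Fubini's theorem, these pairs $(y,\tau)$ lie in a null subset of $M_{A'}\times\mathbb R$. An addition raises the rank, so $\dim M_{A'}+1\le\dim M_A$ at $y$. A $C^1$ map into a manifold of equal or greater dimension sends null sets to null sets. Applying this to $(y,\tau)\mapsto\Phi_A^{-\tau}(y)$ completes the induction.

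*Step 2: exits.* Fix $A$, $B$ and a negligible set $E$. Let $W_{A,B}$ consist of the pairs $(z,\xi)\in F_A\times(0,\infty)$ with the following property: $B$ is an exit at $z$, and the solution that takes this exit and then makes only additions lies in $E$ after time $\xi$. We claim that $W_{A,B}$ is null in $M_A\times\mathbb R$.

Near such a point $z$, the manifold $M_A$ is a hypersurface in $M_B$. The field $h_B$ is transverse to it by Definition 7. Hence $\Theta(z,\tau)=\Phi_B^\tau(z)$ is a local diffeomorphism from $M_A\times\mathbb R$ to $M_B$ at these points, for all $\tau$ at which it is defined.

Given $(z,\xi)\in W_{A,B}$, choose a rational $q\in(0,\xi)$ such that no addition occurs within time $\xi-q$ of the exit. Then

$$\Theta(z,\xi-q)\in F_B\cap\Psi_q^{-1}(E).$$

The set on the right is null by Step 1, and so is its preimage under a local diffeomorphism. Taking the union over $q$ proves the claim.

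*Step 3: induction on $k$.* Suppose $z_k$ is diffuse, and let $\xi=t_{k+1}-t_k$. If $z_k\in F_A$ and $z_{k+1}\in E$, then $(z_k,\xi)$ belongs to

$$\{(z,\xi):z\in F_A,\ \Psi_\xi(z)\in E\}\ \cup\ \bigcup_BW_{A,B}.$$

By Steps 1 and 2, this set is contained in a Borel null subset of $F_A\times\mathbb R$. For almost every $\xi$, the corresponding section is negligible. Since $\xi$ has a density and is independent of $z_k$, the event has probability zero. ∎

We combine this with the stable manifold argument of [13]. It uses the following consequence of [24, Theorem III.7]. Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighbourhood such that all points whose forward orbits stay in it lie in one $C^1$ disc of positive codimension.

**Proposition 16.** Under Assumption 2 and the hypotheses of Theorem 9.4, let $A$ be the final value of $\sigma$. Take KKT multipliers at $z^\star$ with $\nu_i=0$ for $i\notin A$. Almost surely, $H$ is positive semidefinite on $\ker J_A(z^\star)$.

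*Proof.* The final mode, the limit and the multipliers exist by Propositions 10 and 12–14.

For each index set $A$, let $S_A$ consist of the zeros of $h_A$ in $M_A$ at which its linearisation on $M_A$ has a positive eigenvalue. Apply the quoted result to $\Phi_A^1$ at every point of $S_A$. Countably many of the resulting open neighbourhoods cover $S_A$. The union of their discs, intersected with $F_A$, is a negligible set $E_A$.

If the final mode is $A$ and $z^\star\in S_A$, the solution eventually stays in one of these neighbourhoods. Then $z_k\in E_A$ for all large $k$. By Proposition 15, this has probability zero.

It remains to show that negative curvature on $\ker J_A$ implies $z^\star\in S_A$. Since $Q_AJ_A^\top=0$, we may replace $\nabla f$ by $\nabla_z\mathcal L(\cdot,\lambda,\nu)$ in (5). Both this gradient and $g_{eq}$ vanish at $z^\star$. Therefore

$$\tfrac{\partial h_A}{\partial z}(z^\star)\,d=-\kappa_2Q_AHd\qquad\text{for }d\in\ker J_A(z^\star).$$

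On this invariant subspace, $Q_A$ is positive definite and $Q_AH$ is similar to $Q_A^{1/2}HQ_A^{1/2}$. A direction of negative curvature thus gives the linearisation a positive eigenvalue. ∎

### E. Proof of Theorem 9

Claim 1 follows from Propositions 10 and 12, and Claim 3 from Propositions 10 and 13. Proposition 14 gives finite length and Claim 5. The limit is a KKT point by Proposition 12, which applies for $\eta<\infty$ because of Claim 3. This proves Claim 2.

Claim 4 follows from Proposition 16, the inclusion $\ker J_{\mathcal I(z^\star)}\subseteq\ker J_A\cap\mathcal T$, and Lemma 6.4.

For Claim 6, let $A$ be the final mode. By Lemma 6.4 we may use multipliers that vanish outside $A$. With $x=z-z^\star$,

$$P_A(z)\nabla f(z)=P_A(z)\nabla_z\mathcal L(z,\lambda,\nu)=P_A(z^\star)Hx+o(\|x\|).\tag{13}$$

Fix $\mu\in(0,\mu_0)$. We claim that, for some $C$ and all $z\in D_A$ near $z^\star$,

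$$x^\top P_A\nabla f\ge\mu\|x\|^2-Cs\|x\|.$$

If not, there are points of $D_A$ tending to $z^\star$ that violate this with $C=1,2,\dots$. By (13), they satisfy $s=o(\|x\|)$. A limit $d$ of $x/\|x\|$ then satisfies $J_A(z^\star)d=0$ and $\nabla g_i^\top d\le0$ for $i\in\mathcal I(z^\star)$. So $d$ is a unit vector in $\mathcal T$, and (13) gives $d^\top Hd\le\mu$, a contradiction.

For large $t$ with $x\ne0$, we therefore have

$$\tfrac{d}{dt}\|x\|\le-\kappa_2\mu\|x\|+Ce^{-\kappa_1t}.$$

Integrating, and taking $\mu$ close to $\mu_0$, proves Claim 6. ∎

**Remark 17.** Assumption 2 cannot simply be omitted from Claim 2. For $m=p=0$ the system is a gradient flow, and bounded gradient trajectories of $C^\infty$ functions need not converge [26].

## V. Applications

In the examples below, subscripts on $z$ denote coordinates.

### A. Quadratic programming

We first show that Theorem 13 of [1] fails as stated, so a change of switching law is necessary. The law in [1] scans the active indices. Once time $\delta T$ has passed since the previous removal, it removes the first index that passes the sign test and resets the timer. Consider

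$$f=\tfrac12\big(z_1^2+16z_2^2+z_3^2+(z_4-1)^2\big),\qquad g_{eq}=z_3,\qquad g_1=z_1+2z_2-z_3,\qquad g_2=-z_4,$$

with index 1 scanned first. Use the formulation $X_A=J_A(\nabla^2f)^{-1}$ of [1, Sec. V-A] and annihilators with orthonormal rows. All hypotheses of [1] hold. Take

$$\kappa_1=2,\qquad\kappa_2=\delta T=1,\qquad z(0)=(4/5,\ 1/10,\ 1,\ 0).$$

Then $\sigma(0)=\{1,2\}$ and $z_3=e^{-2t}$. Put $u=z_1/z_3$ and $v=2z_2/z_3$, so that $g_1=z_3(u+v-1)$.

- In mode $\{2\}$, we have $\dot z_1=-z_1$ and $\dot z_2=-16z_2$. Hence $\dot u=u$ and $\dot v=-14v$.
- In mode $\{1,2\}$, we have $R_A=(4/5,1/10,1,0)^\top$, and $Q_A$ projects onto the span of $(2,-1,0,0)^\top$. Hence $\dot z_1=-4z_1+\frac85z_3$ and $\dot u=-2(u-\frac45)$.

On $u+v=1$, index 1 passes the removal test exactly when $u<14/15$. Until the first removal, $u=4/5$.

Suppose index 1 is removed with $u\in[4/5,9/10]$. It is added again before $u$ reaches 1, hence within time $\log(5/4)$. From the expiry of the timer until the next removal,

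$$0\le u-\tfrac45\le\tfrac15e^{-2(1-\log(5/4))}<\tfrac1{10}.$$

So index 1 passes the test at every instant at which a removal is allowed. By induction, index 2 is never removed. Since $u$ and $v$ stay bounded, $z(t)\to0$. The origin is not a KKT point, because stationarity there requires $\nu_2=-1$.

With the same subsystems, Algorithm 1 converges to the minimiser $(0,0,0,1)$ by Remark 5 and Theorem 9.

### B. Polynomial programs

Let the data be polynomials of degree at most $d\ge1$. Every face-critical point is the $z$-component of a point in one of the sets

$$\{(z,\mu):\ g_A(z)=0,\ \ \nabla f(z)+J_A(z)^\top\mu=0\}\subseteq\mathbb R^{n+m+|A|}.$$

The connected components of these sets are connected by piecewise $C^1$ paths. Along such paths $\dot f=-\mu^\top\dot g_A=0$, so $f$ is constant on each component. A real algebraic subset of $\mathbb R^k$ defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ components [25]. Summing over $A$ gives

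$$N_c\le(2d)^{n+m+p}.$$

For quadratic programs with affine constraints, the sets are affine and $N_c\le2^p$.

The bound $N_c-1$ is attained. For $N\ge3$, minimise $z_2$ over the polygon with vertices $(j^2,-j)$, $0\le j<N$, using the standard choice and starting at the origin. Here $N_c=N$. For small $\eta$, test (6) fails on every open edge. The fastest exit at the origin leads to $(1,-1)$, and the solution visits all vertices in order. It makes exactly $N-1$ removals.

### C. Problems with saddle points

The following examples show what is needed for Theorem 9.4. We take $\kappa_1=\kappa_2=1$ and $Q_A=P_A$. Where needed, distant box constraints are added to make $D$ compact.

*1) Immediate release.* Let $f=\frac12(z_1^2-z_2^2)$, and exclude the open unit disc centred at $(2,1)$. Consider the projected gradient flow from points near $(3,0)$ with small $z_2>0$. These trajectories meet the circle, slide to $(2,0)$, and leave along the $z_1$-axis. An open set is thus attracted to the strict saddle at the origin. Under Theorem 9.4, convergence to this saddle has probability zero.

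*2) Periodic inspection.* Keep this $f$, and impose $z_1+z_2\le1$ and $2z_1+z_2\le5/2$ instead. Take $t_k=k$ and $\eta=2$. Start at the vertex $(3/2,-1/2)$, which is a diffuse initial state. At $t=1$ the solution enters the edge $z_1+z_2=1$, where its velocity is $(-1/2,1/2)$. At $t=2$ it is at $(1,0)$ and passes (6). It then converges to the saddle. So the randomness of the gaps cannot be omitted.

*3) Omitting test (6).* Let $\eta=\infty$, $\rho=1$, $\delta T\le1/36$ and

$$f=-\tfrac12z_1^2+z_1z_2+\tfrac12z_2^2-z_1z_3,\qquad g_{eq}=z_3,\qquad g_1=-z_2.$$

Take $R_\emptyset=(0,0,1)^\top$ and $R_{\{1\}}=(2,0,1)^\top$, and put $(u,v)=(z_1,z_2)/z_3$. In mode $\{1\}$ we have $\dot u=2u-1$, and an exit exists exactly when $u<0$. In mode $\emptyset$ we have $\dot u=2u-v+1$ and $\dot v=-u$.

Start with $v=0$, $0<u<1/8$ and $0<z_3<1$. For any inspection times, a removal occurs at $u=-a$ with $0<a\le1/16$. While $|u|\le1/8$ and $0\le v\le1/4$, mode $\emptyset$ has $\dot u\in[1/2,5/4]$. So $v$ rises by at most $a^2$ and returns to zero at some $u\in(0,2a)$. The cycle repeats forever, and $z(t)\to0$. The origin violates (3) in the direction $(1,0,0)$, yet it attracts an open subset of a face. Random gaps alone are therefore insufficient.

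*4) The full critical cone.* As in [14], the subspace in (3) cannot be replaced by $\mathcal T$. Take $f=\frac12z_1^2+2z_1z_2+\frac12z_2^2$ with $z_2\ge0$. A solution starting with $z_1>0$ and $z_2=0$ never has an exit, and it converges to the origin. There, $(-1,1)\in\mathcal T$ is a direction of negative curvature.

## VI. Conclusion

With a modified switching law, the subsystems of [1] converge to a KKT point of any definable program that satisfies the constant rank and growth conditions. The number of switches is uniformly bounded, and random initialisation and dwell times exclude strict saddles almost surely. Two questions remain open.

- Constant rank neither implies nor follows from the Mangasarian–Fromovitz condition used in [3]. Covering the latter would require subsystems on singular faces.
- A small $\eta$ lowers the bound on removals but can prolong the stay on a face. We have not quantified the resulting cost in time.
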